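# Spamming at Capacity under Brownian, Exponential and Strong Good News

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Hörner solve the recommendation problem of a platform that learns from its users and from a background source, assuming that all news is conclusive. This paper solves their binary-quality model for three classes of inconclusive information: Brownian signals; favorable reviews of exponentially distributed strength; and general Poisson reviews, provided that silence is bad news and favorable reviews satisfy a tail condition. The last class contains their baseline model. In each class, an optimal policy recommends the product when the platform's belief exceeds a deterministic, nonincreasing cutoff. The incentive constraint binds until the cutoff reaches its first-best level, which happens in finite time. Some restriction on signals is needed: if Brownian signals are combined with conclusive good news, no policy of this form is feasible for an interval of priors.

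**Keywords:** social learning, recommender systems, inconclusive news.
**JEL Codes:** D82, D83.

## 1 Introduction

A platform that recommends books or restaurants rarely learns the truth in one stroke. Poor products attract some praise, good products attract some complaints, and confidence builds gradually. Meanwhile, the platform must persuade users to try products about which it is still unsure.

Che and Hörner (2015, 2018) study this problem when a single piece of news settles the matter. Their designer learns from consumers and, at a fixed background rate, from other sources. Their main result (2015, Proposition 1) says that she should "spam," or recommend without good news, as much as users will tolerate, until her belief falls to the first-best threshold. Conclusive news makes the analysis one-dimensional, since only one uncertain belief is possible at each date.

With inconclusive news, the state of the problem is the whole distribution of the designer's belief. Background learning also becomes a mixed blessing. It builds credibility, but it can lift a shelved product just above the recommendation standard and so dilute the pool of recommendations. An incentive constraint that is slack today may then bind tomorrow.

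This paper shows that spamming at capacity remains optimal for three classes of signals (Theorem 1). The first allows arbitrary Poisson reviews, as long as silence is bad news and favorable reviews are strong enough. It contains Che and Hörner's model. The second has exponentially distributed favorable reviews, however weak. The third is Brownian learning. Optimality is among all history-dependent and randomized policies. Proposition 1 shows that the conclusion can fail outside these classes.

The closest work after Che and Hörner is Lyu (2026). He allows general trial-generated signals and shows that optimal recommendation standards are U-shaped over a product's life. The use of multipliers on the incentive constraints is taken from his paper, as is the description of policies by time-varying standards. My subject is the interaction of inconclusive signals with continuing background learning, which keeps beliefs moving while a product is not recommended. To my knowledge, that problem has been solved only for conclusive news. My signal classes are narrower than Lyu's, so the result does not subsume his.

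Kremer, Mansour and Perry (2014) and Cohen and Mansour (2018) find optimal policies when one trial reveals quality. Mansour, Slivkins and Syrgkanis (2015) allow noise and bound regret. Arieli et al. (2024) study greedy persuasion when the sender's learning is exogenous, and Koh and Li (2026) study long-run efficiency with several products.

The first-best benchmark is only an input here. It belongs with the bandit models of Bolton and Harris (1999) and Cohen and Solan (2013), and I derive it by Wiener–Hopf methods in the manner of Kaspi and Mandelbaum (1995) and Mordecki (2002). The proof that the cutoff falls adapts determinant arguments going back to Karlin and McGregor (1959). The property it establishes is the "increasing mean residual value" of Madan and Yor (2002); see also Bogso (2015).

## 2 Illustrative Example

Suppose that consumption costs $1/2$ and yields 1 if the product is good. The designer's belief is $1$, $1/3$ or $1/5$, with probabilities $1/20$, $3/20$ and $4/5$. She recommends when her belief is at least $1/3$. Users just break even, since $\frac1{20}\cdot\frac12-\frac3{20}\cdot\frac16=0$.

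Now let her read one review that is correct with probability $2/3$, and keep the same standard. If only recommended products are reviewed, the belief $1/3$ either rises to $1/2$ or drops below the standard. Surplus increases to $1/40$.

If all products are reviewed, the belief $1/5$ also rises to $1/3$ with probability $2/5$. Surplus becomes $\frac1{40}-\frac45\cdot\frac25\cdot\frac16<0$. Better information has made the old standard infeasible. One must therefore show that this does not happen along the optimal path.

## 3 Model

Quality is $\omega\in\{0,1\}$, with prior $p^0\in(0,1)$. A unit flow of short-lived agents arrives, and an agent who consumes earns $\omega-c$, where $c\in(0,1)$. Write $\ell^0=p^0/(1-p^0)$ and $k=c/(1-c)$. Let $\mathbb P_\omega$ and $\mathbb E_\omega$ denote probability and expectation given $\omega$.

**Signals.** Information is indexed by accumulated experience $s$. The designer observes a Brownian signal with signal-to-noise ratio $\sigma\ge0$ and an independent Poisson stream of reviews. Reviews with log-likelihood ratio $z\in[-\infty,\infty]$ arrive at rate $\Pi_\omega(dz)$. These measures are finite and satisfy
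$$\Pi_1(dz)=e^z\,\Pi_0(dz)\ \text{ on }\mathbb R,\qquad \Pi_0\{\infty\}=\Pi_1\{-\infty\}=0.$$
Let $\lambda=\Pi_1\{\infty\}$ be the rate of conclusive good news. Let $\delta$ be the total mass of $\Pi_1$ minus that of $\Pi_0$. The posterior odds are $L_s=\ell^0e^{X_s}$, where
$$X_s=\sigma B_s+(\omega-\tfrac12)\sigma^2s-\delta s+\sum_{\text{reviews up to }s}z$$
and $B$ is a standard Brownian motion. I assume $(\sigma,\delta)\ne(0,0)$.

**Policies.** The designer privately recommends the product to a fraction $\alpha_t\in[0,1]$ of the agents at date $t$. Her experience is $S_t=\int_0^t(\rho+\alpha_v)\,dv$, where $\rho>0$ is the background rate, and her odds are $\ell_t=L_{S_t}$. A policy is any such process for which each $S_t$ is a stopping time of the filtration generated by the signals and a private randomizing device. The designer commits to her policy. Agents observe only the date and their own recommendation.

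Up to a positive constant, the flow surplus is
$$u_t=\ell^0\,\mathbb E_1\alpha_t-k\,\mathbb E_0\alpha_t. \tag{1}$$
A change of measure gives
$$u_t\le \ell^0-k+\mathbb E_0[(1-\alpha_t)(k-\ell_t)], \tag{2}$$
with equality if $\alpha_t=1$ after conclusive good news.

A policy is *incentive compatible* if $u_t\ge0$ for almost all $t$. A *first-best* policy maximizes $\int_0^\infty e^{-rt}u_t\,dt$, where $r>0$. A *second-best* policy does so subject to incentive compatibility. The optimal policies below withhold a recommendation only when $\ell_t\le k$, so agents also obey advice not to consume.

Given a nonincreasing function $\beta:(0,\infty)\to(0,k]$, a policy *follows the cutoff* $\beta$ if, at almost all dates, $\alpha_t=1$ when $\ell_t>\beta(t)$ and $\alpha_t=0$ when $\ell_t<\beta(t)$. Exactly one policy does so (Lemma 2 in the Appendix). In particular, $\beta$ determines the fraction served when the belief travels along the cutoff. Full transparency follows $\beta\equiv k$.

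## 4 Optimal Recommendation Policy

Let $D(s)=\mathbb E_0(1-e^{X_s})^+$. This is the total variation distance between the laws of $s$ units of experience in the two states. Put $q_1=r/(1+\rho)$ and $q_0=r/\rho$, and define
$$\theta=\exp\int_0^\infty\big(e^{-q_1s}-e^{-q_0s}\big)D(s)\,\frac{ds}s,\qquad \ell^*=\frac k\theta. \tag{3}$$
Since $0<D<1$, we have $1<\theta<1+1/\rho$.

**Lemma 1.** *The policy that follows the constant cutoff $\ell^*$ is first-best.*

Call a policy a *capacity policy* if it is incentive compatible, follows a nonincreasing cutoff $\beta$, and for some finite $T\ge0$ satisfies

- $\beta(t)>\ell^*$ and $u_t=0$ for almost all $t<T$;
- $\beta(t)=\ell^*$ for $t>T$.

Before $T$, such a policy recommends at the most favorable beliefs until all credibility is spent. After $T$, it uses the first-best rule.

The three classes of signals are as follows.

**(R1) Strong good news.** $\sigma=0$, $\delta>0$, and for some $\bar\theta>\theta$,
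$$\Pi_1(y,\infty]\ \ge\ \bar\theta\,e^y\,\Pi_0(y,\infty]\qquad\text{for all }y\ge0. \tag{4}$$

**(R2) Exponential reviews.** $\sigma=\lambda=0$ and $\Pi_0(dz)=\lambda_0\gamma e^{-\gamma z}\mathbf 1_{z>0}\,dz$, with $\lambda_0>0$ and $\gamma>1$.

**(R3) Brownian learning.** $\sigma>0$ and $\Pi_0=\Pi_1=0$.

**Theorem 1.** *Assume (R1), (R2) or (R3), and take any $p^0,c\in(0,1)$.*

*(i) Some capacity policy is second-best. If $p^0\ge c$, one can take $T=0$. If $p^0<c$, one can take as its cutoff any pointwise limit of the cutoffs generated by equation (7) below as the mesh tends to zero.*

*(ii) Along almost every signal path, this policy accumulates at every date at least as much experience as full transparency, and at most as much as the first-best policy of Lemma 1.*

Condition (4) holds automatically when all favorable reviews are conclusive. So (R1) includes Che and Hörner's baseline model and the good-news case of their Section 7.1, and it allows any distribution of unfavorable reviews consistent with $\delta>0$. It also allows false praise. If inconclusive favorable reviews have strength at most $\bar z$ and arrive at rate $\lambda_0$ for a bad product, then (4) holds with $\bar\theta=1+1/\rho$ whenever $\rho\lambda\ge\lambda_0e^{\bar z}$.

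Class (R2) imposes no strength requirement. It tends to conclusive good news as $\gamma\downarrow1$ with $\lambda_0/(\gamma-1)$ fixed, and to Brownian learning as $\gamma\to\infty$ with $\lambda_0/\gamma^2$ fixed.

To recover Che and Hörner's policy, take $\sigma=0$ and $\Pi_0=0$. Then $D(s)=1-e^{-\lambda s}$, and (3) gives their threshold, $k/\ell^*=1+\lambda/(r+\rho\lambda)$. For $\ell^*<\ell^0<k$, setting $u_t=0$ in (2) gives their spamming capacity,
$$\alpha_t=\frac{\ell^0-\ell_t}{k-\ell_t}.$$
This fraction is interior, so the cutoff coincides with the no-news belief until both reach $\ell^*$.

The proof of Theorem 1 has two main steps. The first shows that a standard, once credible, stays credible. Under (R1), reviews that carry a belief across the standard carry it above $c$ on average. Under (R2) and (R3) they need not, but the average belief above each standard still rises over time.

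The second step constructs welfare weights $w(t)\ge e^{-rt}$, equal to $e^{-rt}$ after $T$, for which the capacity policy is optimal *without* incentive constraints. The excess weight is the multiplier on those constraints. Both steps are carried out on a lattice of beliefs, and the result is then passed to the limit.

## 5 Combining Gradual and Conclusive News

With conclusive good news alone, incentives are irrelevant when $\ell^0\le\ell^*$, because the first-best never spams. Brownian learning changes this. Moreover, although each of the two sources is covered by Theorem 1, their combination is not.

**Proposition 1.** *Let $\sigma>0$ and $\Pi_0=0$.*

*(i) If $\lambda=0$, the policy of Lemma 1 violates incentive compatibility for every $p^0<c$. Hence $T>0$ in Theorem 1.*

*(ii) If $\lambda>0$, there is $\underline\ell<\ell^*$ such that no capacity policy exists for $\ell^0\in(\underline\ell,k)$.*

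In case (ii), a cutoff at or below the prior admits a sizable mass of mediocre beliefs at once. A cutoff above the prior admits almost none at first, while conclusive news creates slack. So a nonincreasing cutoff cannot keep the constraint binding from the start.

## 6 Conclusion

Spamming at capacity does not depend on news being conclusive. Under (R1)–(R3), the designer can do no better than to lower her standard as fast as credibility permits and stop at the first-best threshold. I have not shown that the optimal policy is unique. Nor have I found the optimum outside these classes, where Proposition 1 shows that a different form can be required.

## Appendix

Throughout, $W(t)=\int_0^tu_v\,dv=\ell^0\,\mathbb E_1(S_t-\rho t)-k\,\mathbb E_0(S_t-\rho t)$. Welfare equals $\int_0^\infty re^{-rt}W(t)\,dt$, and incentive compatibility means that $W$ is nondecreasing.

### A.1 Cutoff policies

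**Lemma 2.** *Fix a cutoff $\beta$ and a path $L$ that spends zero time at each value which $\beta$ takes on a nondegenerate interval.*

*(a) If $S$ follows $\beta$ and $S'$ follows $\beta'\ge\beta$ along $L$, then $S\ge S'$.*

*(b) Suppose that $L^j_s\to L_s$ for almost all $s$, that cutoffs $\beta^j$ converge pointwise to $\beta$, and that $S^j$ follows $\beta^j$ along $L^j$. Then $S^j$ converges to the unique $S$ that follows $\beta$ along $L$.*

*(c) Exactly one policy follows $\beta$, up to null sets.*

*Proof.* Let $\tau$ be the inverse of $S$, so that $\dot\tau=1/(\rho+\alpha)$.

(a) At almost every $s$ with $\tau>\tau'$ and $\dot\tau>\dot\tau'$, we have $\alpha<1$ and $\alpha'>0$. Hence
$$L_s\le\beta(\tau(s))\le\beta(\tau'(s))\le\beta'(\tau'(s))\le L_s.$$
So $L_s$ is one of the countably many values at which $\beta$ is flat, and such $s$ form a null set. Therefore $(\tau-\tau')^+\equiv0$. Taking $\beta'=\beta$ gives uniqueness.

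(b) The $\tau^j$ are uniformly bi-Lipschitz. Along a subsequence, $\tau^j\to\tau$ locally uniformly and $\dot\tau^j\to\dot\tau$ weakly. For almost every $s$, $\beta$ is continuous at $\tau(s)$, so $\beta^j(\tau^j(s))\to\beta(\tau(s))$. Where $L_s\ne\beta(\tau(s))$, the derivative $\dot\tau^j(s)$ eventually takes the value prescribed by $\beta$. Thus the limit follows $\beta$, and by (a) the whole sequence converges.

(c) Since $(\sigma,\delta)\neq(0,0)$, almost every path meets the hypothesis. Define adapted processes $\tau^j$ by setting $\alpha=1$ if $L_s>\beta(\tau^j(\lfloor js\rfloor/j))$ and $\alpha=0$ otherwise, with $\beta(0)=k$. By the argument for (b), they converge to an adapted solution. ∎

### A.2 The first-best on a lattice

As a device, consider *lattice structures*: informative signal structures with $\sigma=\delta=0$ and with $\Pi_\omega$ carried by $\varepsilon\mathbb Z\cup\{\pm\infty\}$. In A.2–A.4, $\theta$ and $\ell^*$ are computed from (3) for the lattice structure.

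Put $\nu=e^\varepsilon$, $x_n=\ell^*\nu^n$ and $h_n=k-x_n$ for $n\in\mathbb Z\cup\{-\infty\}$. Assume $\ell^0=x_{n_0}$ for an integer $n_0$. Let $m\ge0$ be the largest $n$ with $h_n>0$. The ratio $\xi_n=h_{n+1}/h_n<1$ is decreasing on $n\le m$.

Let $Jf(n)=f(n+1)$, and read $J^{-\infty}f$ as the constant $f(-\infty)$. Under $\mathbb P_0$, the generator in experience time is
$$Q=\sum_ja_j(J^j-I),\qquad a_j=\Pi_0\{j\varepsilon\}.$$
Since $\delta=0$, we have $Qh=\lambda x$.

Let $\mathcal P$ be the cone of bounded nonnegative functions that are convex in $x$ and continuous at $x=0$. It is the closed convex cone, in the supremum norm, generated by the constant 1 and the *puts* $(x_z-x)^+$. Shifts preserve $\mathcal P$. Its members are nonincreasing, so $QV\ge0$ for $V\in\mathcal P$.

For $q>0$, define
$$R_q^\pm=\exp\int_0^\infty e^{-qs}\,\mathbb E_0\big[(J^{X_s/\varepsilon}-I)\mathbf 1\{\pm X_s>0\}\big]\frac{ds}s .$$
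The integral converges in operator norm, and all these operators commute. The operator $R^+_q$ is an average of upward shifts, and its inverse is a summable combination of upward shifts. The same holds for $R_q^-$ with downward shifts. Frullani's integral gives $R_q^+R_q^-=q(q-Q)^{-1}$.

This is the Wiener–Hopf factorization. I also use the standard fact that, when $X$ is finite-valued, $R_q^-$ averages the shift by the minimum of $X$ up to an independent exponential time of rate $q$ (Sato 1999, §45).

**Lemma 3.** *The function $V^*=\frac kr\,R^-_{q_1}R^+_{q_0}(1-x/\ell^*)^+$ lies in $\mathcal P$ and satisfies*
$$rV^*=(1+\rho)QV^*\ \text{ on }n\ge0,\qquad rV^*=\rho QV^*+h\ \text{ on }n\le0. \tag{5}$$
*Moreover, $QV^*-h$ is increasing and vanishes at $n=0$, and $QV^*/h$ is nondecreasing on $n\le m$.*

*Proof.* $V^*$ is a positive mixture of shifts of a put, so it lies in $\mathcal P$. The function $(q_1-Q)V^*$ is a multiple of $(R^+_{q_1})^{-1}R^+_{q_0}(1-x/\ell^*)^+$, which vanishes on $n\ge0$. Next,
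$$(q_0-Q)V^*=\tfrac k\rho\,R^-_{q_1}(R^-_{q_0})^{-1}(1-x/\ell^*)^+ .$$
On $n\le0$ the positive part can be dropped. The operator fixes constants and multiplies $x$ by $1/\theta$, so the result is $h/\rho$. This proves (5), and hence $QV^*(0)=h_0$.

The convex function $f=rV^*-h$ equals $\rho QV^*\ge0$ on $n\le0$ and vanishes at $x=0$. It is therefore nondecreasing. By (5), $QV^*-h$ equals $(f-\rho h)/\rho$ on $n\le0$ and $(f-\rho h)/(1+\rho)$ on $n\ge0$, so it is increasing.

Finally, write $QV^*/h$ as $f/(\rho h)$ on $n\le0$ and as $1+(QV^*-h)/h$ on $0\le n\le m$. Both are nondecreasing. ∎

**Lemma 4.** *Let $w\ge0$ be bounded, and let $V(t,n)$ be bounded and uniformly Lipschitz in $t$. Suppose that $(w,V)=e^{-rt}(1,V^*)$ for large $t$, and that*
$$-\dot V=\rho QV+\max\{QV,wh\}. \tag{6}$$
*Then a policy maximizes $\int wu\,dt$ if it sets $\alpha=1$ where $QV>wh$ and after conclusive good news, and $\alpha=0$ where $QV<wh$.*

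*Proof.* For any policy, Dynkin's formula gives
$$V(0,n_0)=\mathbb E_0\int_0^\infty\big(\max\{QV,wh\}-\alpha QV\big)dt\ \ge\ \mathbb E_0\int_0^\infty(1-\alpha)wh\,dt.$$
Combine this with (2). Both inequalities are equalities for the stated policy. ∎

Lemmas 3 and 4 show that recommending exactly when $\ell_t>\ell^*$ is first-best on the lattice.

### A.3 The lattice cutoff falls

From now until A.5, assume $\ell^0<k$, $\Pi_1(0,\infty]>0$, and one of the following.

**(L1)** $Q(h\mathbf 1_{\le n})\ge0$ for $0\le n\le m$.

**(L2)** $\lambda=0$, $a_{-1}=d>0$, and $a_j=a\eta^{j-1}$ for $j\ge1$, where $\chi:=\eta\nu\in(0,1)$. All other rates are zero.

Let $\mu(t)$ be the law of the belief under $\mathbb P_0$, and put $Y_n=\ell^0-k+\sum_{i\le n}h_i\mu_i$. By (2), $Y_n$ is the surplus from recommending exactly above $x_n$. Define the recommended mass $\mu^a$ and the dynamics by
$$\mu^a_n=\begin{cases}0,&n\le0,\\ (Y_n^+-Y_{n-1}^+)/h_n,&1\le n\le m,\\ \mu_n,&n>m,\end{cases}\qquad \dot\mu=(\rho\mu+\mu^a)Q, \tag{7}$$
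with $\mu(0)$ the point mass at $n_0$.

The right side is Lipschitz on summable sequences. Since $0\le\mu^a\le\mu$ when $\mu\ge0$, small Euler steps preserve probability vectors. So (7) has a unique solution, and it consists of probability vectors.

For $t>0$ the belief exceeds $k$ with positive probability, so $Y_m>0$. Define
$$b(t)=\min\{n\ge0:Y_n(t)>0\}\le m.$$
The *lattice policy* recommends fully above $b(t)$, not at all below it, and to the fraction $\mu^a_b/\mu_b$ at $b=b(t)$, with $0/0=0$. It generates $\mu$, by uniqueness for the linear forward equation. Its cutoff is $x_{b(t)}$ and its surplus is $u=Y_0^+$. Since $\ell_t\to0$ under $\mathbb P_0$, we have $Y_0\to\ell^0$. Thus $b(t)=0$ eventually.

**Lemma 5.** *The function $b$ is nonincreasing.*

*Proof.* It suffices to show that each $Y_n$, $0\le n\le m$, stays positive once it is positive. Under (L1),
$$\dot Y_n=\sum_i(\rho\mu_i+\mu_i^a)\,Q(h\mathbf 1_{\le n})(i)\ge0.$$
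Now assume (L2), and rescale time so that $d=\nu$.

*Step 1: a common linear equation.* Let $U_n=\mathbb E_0(\ell_t-x_n)^+$ and $F=\dot U$. For a sequence $y$, write $\check y_n=y_n-\chi y_{n-1}$.

Since $Qx=0$, the function $Q(x-x_n)^+$ vanishes at $i>n$ and equals $\chi^{n-i}(\nu-1)x_i$ at $i\le n$. Hence
$$\check F_n=(\nu-1)x_n(\rho\mu_n+\mu_n^a).$$
As $\mathbb E_0\ell_t=\ell^0$, the sequences $U,F,\check F$ are nonnegative and uniformly bounded. Differencing $U$ gives
$$(\nu-1)x_n\mu_n=\nu U_{n-1}-(1+\nu)U_n+U_{n+1},\qquad (\nu-1)x_nY_n/h_n=U_{n+1}-\xi_nU_n, \tag{8}$$
the latter for $n\le m$.

Thus $\check F=\mathcal TU$ for a tridiagonal matrix $\mathcal T(t)$. Row $n$ is $(\rho+\mathbf 1_{n>b})\,(\nu,-1-\nu,1)$. If $b\ge1$, row $b$ has the extra term $(0,-\xi_b,1)$.

The derivative of $Y_n^+$ is almost everywhere $\mathbf 1\{Y_n>0\}\dot Y_n$. So differentiating $\mu^a$ in (7) gives $\frac d{dt}\check F=\mathcal TF$ as well. Both $U$ and $F$ therefore solve $\dot y=\mathcal By$, where $\mathcal B_{li}=\sum_{n\le l}\chi^{l-n}\mathcal T_{ni}$.

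*Step 2: early dates.* By (8), $\dot Y_n$ has the sign of $\check F_{n+1}+(\chi-\xi_n)F_n$. If $\xi_0\le\chi$, this is nonnegative for $0\le n\le m$, and we are done.

So let $\xi_0>\chi$. Each $n\in\{0,\dots,m\}$ with $\xi_n>\chi$ has $Y_n<0$ just after date 0. Indeed, if $n<n_0$ then $Y_n(0)<0$. If $n\ge n_0$, then $Y_n(0)=0$ and $\check F_{n+1}(0)=0<F_n(0)$.

Hence there is $t_0>0$ such that $b\ge1$ and $\xi_b\le\chi$ on $(0,t_0]$. After $t_0$, the numbers $U_0,\dots,U_{m+1}$ are bounded away from zero.

*Step 3: determinants.* Define
$$M_{ln}=U_lF_n-F_lU_n,\qquad N_{ln}=U_l\check F_n-F_l\check U_n.$$
For $l\le n$, we have $M_{ln}=\sum_{i=l+1}^n\chi^{n-i}N_{li}$. Also $N_{nn}=\chi N_{n-1,n}$.

I claim that $N_{ln}\ge0$ for all $l<n$. This holds at date 0, because $F_l(0)=0$ if $l<n_0$ and $\check U_n(0)=0$ if $n>n_0$. By Step 1,
$$\dot N_{ln}=\sum_i\mathcal B_{li}N_{in}+\sum_i\mathcal T_{ni}M_{li}. \tag{9}$$

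Call an expression *admissible* if it is a bounded multiple of $N_{ln}$ plus a nonnegative combination of the $N_{ij}$, $i<j$, with bounded total weight. The bounds must be uniform in $l,n,t$. I show that (9) is admissible whenever $N_{ln}<0$. In that case $\check U_n>0$.

In the first sum, $\mathcal B_{li}=0$ for $i>l+1$, and $\mathcal B_{l,l+1}>0$. For $i<l$,
$$\mathcal B_{li}=\chi^{l-1-i}\phi_i,\qquad \phi_i=\chi^2\mathcal T_{i-1,i}+\chi\mathcal T_{ii}+\mathcal T_{i+1,i}.$$
With $\psi=(1-\chi)(\nu-\chi)>0$, the values of $\phi_i-\rho\psi$ are:

| | $i<b$ | $i=b$ | $i=b+1$ | $i>b+1$ |
|---|---|---|---|---|
| $b\ge1$ | $0$ | $\nu-\chi\xi_b$ | $\psi$ | $\psi$ |
| $b=0$ | $0$ | $\nu$ | $\psi-\chi^2$ | $\psi$ |

The only troublesome piece is $-\chi^2$, which occurs when $b=0$ and $l\ge2$, and so only after $t_0$. Together with the entry $\nu$, it contributes $\chi^{l-1}$ times
$$\nu N_{0n}-\chi N_{1n}=\Big(\nu\frac{U_0}{U_1}-\chi\Big)N_{1n}+\nu\frac{\check U_n}{U_1}N_{01}.$$
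This is admissible, since $U_0\ge U_1$ and $\check U_n>0$.

In the second sum, the standard row contributes a positive multiple of
$$\nu M_{l,n-1}-(1+\nu)M_{ln}+M_{l,n+1}=N_{l,n+1}+(\chi-1-\nu)N_{ln}+\psi M_{l,n-1},$$
which is admissible. If $n=b\ge1$, the extra term contributes
$$M_{l,b+1}-\xi_bM_{lb}=N_{l,b+1}+(\chi-\xi_b)M_{lb}=\Big(\frac{U_{b+1}}{U_b}-\xi_b\Big)M_{lb}+\frac{U_l}{U_b}N_{b,b+1}.$$
The middle expression is admissible up to $t_0$. The last is admissible after $t_0$, by (8) and $Y_b>0$.

It follows that the bounded function $\kappa(t)=\sup_{l<n}\max\{-N_{ln}(t),0\}$ satisfies $\kappa(t)\le K\int_0^t\kappa$ for a constant $K$. Gronwall's inequality proves the claim.

In particular $M_{n,n+1}\ge0$, so $U_{n+1}/U_n$ is nondecreasing in $t>0$. By (8), $Y_n$ stays positive once it is positive. ∎

### A.4 The lattice policy is optimal

**Lemma 6.** *The lattice policy is second-best.*

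*Proof.* Let $T=\inf\{t>0:b(t)=0\}$. For $0\le b\le m$, define
$$\Gamma_bg(n)=\begin{cases}g(n),&n\ge b,\\ g(b)h_n/h_b,&n\le b,\end{cases}\qquad \mathcal A_b=\rho Q+\Gamma_bQ.$$
Set $V=e^{-rt}V^*$ for $t\ge T$, and solve $-\dot V=\mathcal A_{b(t)}V$ backward from $T$. Put
$$g=QV,\qquad w(t)=g(t,b(t))/h_{b(t)},\qquad A=g-wh.$$
Then $w=e^{-rt}$ after $T$. It suffices to prove
$$w(t)\ge e^{-rt},\qquad A\le0\ \text{ below }b(t),\qquad A\ge0\ \text{ above }b(t). \tag{10}$$
Indeed, (10) gives (6). By Lemma 4, the surplus $u'\ge0$ of any incentive-compatible policy then satisfies
$$\int e^{-rt}u'\le\int wu'\le\int wu=\int e^{-rt}u,$$
where the equality uses $u=0$ before $T$.

By Lemma 5, time read backward splits into finitely many stages, some possibly of length zero, on which $b$ equals $0,1,2,\dots$ in turn.

**Case (L1).** On stage $b$, we have $-\dot g=\mathcal G_bg$, where
$$\mathcal G_bg=Q(\rho g+g\mathbf 1_{>b})+\frac{g(b)}{h_b}\,Q(h\mathbf 1_{\le b}).$$
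This bounded operator has nonnegative off-diagonal entries, so its flow preserves nonnegativity. Put $y=(\mathcal G_b-r)g$. I show by backward induction that $y\ge0$, that $e^{rt}w$ is nonincreasing in $t$, and that $A$ is nondecreasing in $n$. After $T$ this follows from Lemma 3.

Within a stage, $-\dot y=\mathcal G_by$, so $y\ge0$. Hence $-\dot w-rw=y(b)/h_b\ge0$, and in particular $\dot w\le0$. Moreover,
$$-\dot A=Q[(\rho+\mathbf 1_{>b})A]+(1+\rho)\lambda wx+\dot wh.$$
The last two terms are nondecreasing in $n$. Since $A(b)=0$, the increment of $(\rho+\mathbf 1_{>b})A$ from $n$ to $n+1$ is $(\rho+\mathbf 1_{n\ge b})$ times that of $A$.

So the increments of $A$ solve a linear system with nonnegative off-diagonal entries and a nonnegative source. The system is bounded on sequences of order $1+x_n$, because $\sum_j a_j\nu^j<\infty$. The increments therefore stay nonnegative.

On passing from stage $b$ to stage $b+1$, $w$ rises by $\Delta w=A(b+1)/h_{b+1}\ge0$. Then $A$ changes by the nondecreasing function $-\Delta w\,h$, and $y$ changes by $\Delta w\,Q(h\mathbf 1_{\le b})\ge0$. This completes the induction and proves (10).

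**Case (L2).** A closed convex cone preserved by $\mathcal A_b+\Lambda I$, for some $\Lambda>0$, is preserved by $e^{t\mathcal A_b}$ for $t\ge0$. I apply this to two cones.

*Step 1: the flow preserves $\mathcal P$.* For large $\Lambda$, the operator $Q+\Lambda I$ is a positive combination of shifts and preserves $\mathcal P$. It remains to check that $\Gamma_bQV+\Lambda V$ is convex when $V=(x_z-x)^+$, with $\Lambda$ independent of $z$.

- If $z<b$, then $\Gamma_bQV=0$.
- If $z=b$, its only possible concave kink is at $b$, and adding $\Lambda V$ removes it.
- If $z>b$, only the site $b$ needs checking. There $V$ has no kink, and $\Gamma_bQV$ is nonincreasing on the left. On the right, $QV(b+1)\ge QV(b)$, because $QV(n)=\sum_{j\ge1}a_j(x_{n+j}-x_z)^+$ for $n\le z$.

*Step 2: the signs of $A$.* Let $\mathcal C$ be the cone of bounded $f$ such that $f/h$ is nondecreasing on $n\le m$. Put $\Lambda_0=\sum_ja_j+dk/h_m$. I first show that $(Q+\Lambda_0I)f\in\mathcal C$ for every nonnegative $f\in\mathcal C$. Such an $f$ is a nonnegative combination of functions of three kinds.

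- A nonnegative $f$ supported above $m$. Then $Qf(n)=\sum_{i>m}a_{i-n}f(i)$ is nonnegative and nondecreasing on $n\le m$, because $a_j$ decreases in $j\ge1$.
- $f=h^+$. Then $Qf(n)=\sum_{j\ge1}a_j(x_{n+j}-k)^+$ has the same properties.
- $f=h^+\mathbf 1_{\ge z}$, with $z\le m$. Below $z$, the first argument applies. Above $z$, $Qf=Qh^+$. At $z$, $Qf=Qh^+-dh_{z-1}$. So $Qf/h$ can fall only from $z-1$ to $z$, and by at most $\Lambda_0$. At that step $f/h$ rises by 1.

Now take $V\in\mathcal P$ with $g=QV\in\mathcal C$, and put $w=g(b)/h_b$. Then $\Gamma_bg=\max\{g,wh\}$, and $f=\rho g+\Gamma_bg$ is a nonnegative member of $\mathcal C$. For $\Lambda\ge(1+\rho)\Lambda_0$,
$$Q(\mathcal A_b+\Lambda I)V=(Q+\Lambda_0I)f+(\Lambda g-\Lambda_0f)\in\mathcal C,$$
because the last term, divided by $h$, is a nondecreasing function of $g/h$.

With Step 1, the flow therefore preserves $\{V\in\mathcal P:QV\in\mathcal C\}$. This cone contains $V^*$ by Lemma 3. The signs in (10) follow for $n\le m$. For $n>m$, they follow from $g\ge0\ge h$.

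*Step 3: the bound on $w$.* Let $V^b=(h_b/h_0)J^{-b}V^*$, so that $QV^b(b)=h_b$. By (5), $(\mathcal A_b-r)V^b$ vanishes on $n\ge b$. On $n\le b$ it equals $h_n-(h_b/h_0)h_{n-b}$, which is affine in $x$ and nonnegative at $x=0$. So it is a nonnegative multiple of a put:
$$(\mathcal A_b-r)V^b\in\mathcal P. \tag{11}$$

Downward jumps have size one, so the minimum of $X/\varepsilon$ up to an exponential time is minus a geometric variable. That is, $R^-_{q_1}=(1-\zeta)(I-\zeta J^{-1})^{-1}$ for some $\zeta\in(0,1)$. By the definition of $V^*$, we get $(I-\zeta J^{-1})V^*\in\mathcal P$.

Applying $R^-_{q_1}$ to $x$ and dropping the $q_0$ term in (3) gives $\theta\le(1-\zeta/\nu)/(1-\zeta)$. This implies $\xi_b\le\xi_0=(\theta-\nu)/(\theta-1)\le\zeta$. Hence, for $b<m$,
$$V^b-V^{b+1}=\frac{h_b}{h_0}J^{-b}\big[(I-\zeta J^{-1})V^*+(\zeta-\xi_b)J^{-1}V^*\big]\in\mathcal P. \tag{12}$$

Consider $Z(t)=V(t)-e^{-rt}V^{b(t)}$, which vanishes after $T$. Within a stage,
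$$-\dot Z=\mathcal A_bZ+e^{-rt}(\mathcal A_b-r)V^b.$$
Between stages, $Z$ gains $e^{-rt}(V^b-V^{b+1})$. By Step 1, (11) and (12), $Z(t)\in\mathcal P$ throughout. Therefore $w=e^{-rt}+QZ(b)/h_b\ge e^{-rt}$. ∎

### A.5 Passing to the limit

Approximate a given signal structure as follows. All rates refer to the bad state. They determine the good-state rates through the likelihood ratio, and conclusive reviews are left unchanged.

1. Round each finite $z$ up to $\varepsilon\mathbb Z$. This replaces $\delta$ by some $\delta_\varepsilon\ge\delta$, and $\delta_\varepsilon\to\delta$.
2. If $\delta_\varepsilon\ge0$, add steps $-\varepsilon$ at rate $\delta_\varepsilon/(1-1/\nu)$. Otherwise add steps $+\varepsilon$ at rate $-\delta_\varepsilon/(\nu-1)$.
3. Replace the Brownian signal by upward rates $a_j=\sigma^2 2^{1-j}/(16\varepsilon^2)$, $j\ge1$, and steps $-\varepsilon$ at the rate $d$ that solves $d(1-1/\nu)=\sum_{j\ge1}a_j(\nu^j-1)$.

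For small $\varepsilon$ this is a lattice structure. The cumulant function of the third component vanishes at 0 and 1, and its second derivative tends to $\sigma^2$ locally uniformly. Hence $X^\varepsilon\to X$ in law as processes, in each state. By dominated convergence in (3), $\theta_\varepsilon\to\theta$. Take as prior the largest lattice point $\ell^0_\varepsilon\le\ell^0$.

Under (R2) and (R3), the approximations satisfy (L2). Under (R1) they satisfy (L1) once $\theta_\varepsilon\le\bar\theta$. Indeed, $Q(h\mathbf 1_{\le n})(i)\ge0$ is immediate for $i>n$ and for $i=-\infty$. For finite $i\le n$, put $y=(n-i)\varepsilon$. Then (4) gives
$$Q(h\mathbf 1_{\le n})(i)=x_i\Pi_1^\varepsilon(y,\infty]-k\,\Pi_0^\varepsilon(y,\infty]\ \ge\ (\bar\theta x_n-k)\,\Pi_0(y,\infty]\ge0.$$

**Lemma 7.** *The welfare of any policy is at most the lower limit of the lattice first-best values. Under (R1), (R2) or (R3), the welfare of any incentive-compatible policy is at most the lower limit of the lattice second-best values.*

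*Proof.* I use the following theorem (Le Cam and Yang 2000, Chapters 2–3). For experiments with two states, weak convergence of the laws of the likelihood ratio implies convergence in deficiency distance. Thus a state-independent randomization turns a block of lattice signals of length $\Delta$ into a block of the original signals, with total variation error tending to zero in each state.

Fix a policy $S$, a block length $\Delta$ and a horizon $H$. Put $t_1=(3+\rho)\Delta/\rho$. The lattice designer simulates the original signals block by block, and recommends nothing before $t_1$. For each $i\ge0$ with $i\Delta<H$, she recommends during $[t_1+i\Delta,\,t_1+(i+1)\Delta)$ to the fraction
$$\frac{S_{(i+1)\Delta}-S_{i\Delta}}\Delta-\rho,$$
computed on the simulated path. Afterwards she recommends nothing.

This is feasible. At the start of interval $i$ her experience is $S_{i\Delta}+(3+\rho)\Delta$, so her completed blocks extend beyond $S_{(i+1)\Delta}$. Only finitely many blocks are used. By (1), her surplus on interval $i$ therefore converges, as $\varepsilon\to0$, to the average of $u$ over $[i\Delta,(i+1)\Delta]$. Letting $\Delta\to0$ and $H\to\infty$ proves the first assertion.

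For the second, these averages are nonnegative. With probability $\pi>0$, let the designer instead wait until $t_1$ and then recommend forever if and only if $\ell_{t_1}>k$. From $t_1$ on, this alternative has the constant surplus
$$\ell^0_\varepsilon-k+\mathbb E_0(k-L^\varepsilon_{\rho t_1})^+.$$
Its limit is strictly positive, because $\mathbb P_1(L_{\rho t_1}>k)>0$. The mixture is thus incentive compatible for small $\varepsilon$. Let $\varepsilon\to0$, and then let $\pi,\Delta\to0$ and $H\to\infty$. ∎

**Proof of Lemma 1.** Suppose that lattice policies follow cutoffs $\beta_\varepsilon\to\beta$. In each state, Skorokhod's representation lets us assume that, almost surely, $L^\varepsilon_s\to L_s$ for almost all $s$. By Lemma 2(b) and bounded convergence, $W_\varepsilon(t)$ converges to the cumulative surplus $W(t)$ of the policy that follows $\beta$. Welfare converges too.

Apply this to the lattice first-best policies, whose cutoffs tend to $\ell^*$. By Lemma 7, the limit is first-best. ∎

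**Proof of Theorem 1.** If $\ell^0\ge k$, the policy of Lemma 1 is incentive compatible, because (2) holds with equality and its right side is nonnegative.

Let $\ell^0<k$. By Lemma 5, the lattice cutoffs $\beta_\varepsilon(t)=x_{b(t)}$ are nonincreasing. By Helly's theorem, they converge pointwise along some sequence $\varepsilon\to0$. Let $\beta$ be any such limit. It is nonincreasing and takes values in $[\ell^*,k]$.

As in the preceding proof, $W_\varepsilon\to W$ and welfare converges. So $W$ is nondecreasing, and the policy that follows $\beta$ is incentive compatible. By Lemmas 6 and 7, it is second-best.

Let $T=\sup\{t:\beta(t)>\ell^*\}$, with $\sup\emptyset=0$. If $t<T$, then $b\ge1$ on $(0,t]$ for small $\varepsilon$ along the sequence. Hence $W_\varepsilon(t)=0$, and so $W(t)=0$. Background learning reveals the state in the long run, so $u_t\to\ell^0>0$. Therefore $T<\infty$, which proves (i).

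Part (ii) follows from Lemma 2(a) and $\ell^*\le\beta\le k$. ∎

**Proof of Proposition 1.** Let $\ell^0<k$ and $\hat\ell=\max\{\ell^0,\ell^*\}$. Suppose that a policy follows a cutoff $\beta\le\hat\ell$. Cumulative consumption $S_t-\rho t$ lies in $[0,t]$ and depends on at most $(1+\rho)t$ units of experience. It is at least $\frac1{1+\rho}\int_0^{\rho t}\mathbf 1\{L_s>\hat\ell\}\,ds$. Hence
$$W(t)\le\ell^0\,t\,D((1+\rho)t)-\frac{k-\ell^0}{1+\rho}\int_0^{\rho t}\mathbb P_0(L_s>\hat\ell)\,ds. \tag{13}$$
If $\ell^0\ge\ell^*$, then $D(s)\to0$ and $\mathbb P_0(L_s>\hat\ell)\to1/2$ as $s\to0$. So the right side is negative for all small $t>0$. By continuity at one fixed $t$, it is also negative for $\ell^0$ in some interval $(\underline\ell,\ell^*)$.

(i) For $\ell^0\ge\ell^*$, apply (13). For $\ell^0<\ell^*$, let $\tau^*$ be the first date at which $\ell_t=\ell^*$, and let $W^*$ be the first-best cumulative surplus from the prior $\ell^*$. Since $\lambda=0$, we have $u_t=\mathbb E_0[\alpha_t(\ell_t-k)]$. The strong Markov property gives $W(t)=\mathbb E_0W^*((t-\tau^*)^+)$, which is negative for small $t>0$.

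(ii) Consider a capacity policy with $\ell^0\in(\underline\ell,k)$. By (13), it must have $\beta(t')>\hat\ell$ for some $t'>0$. Then $T\ge t'$. But for almost all $t\le t'$,
$$u_t\ge\ell^0(1-e^{-\lambda\rho t})-k\,\mathbb P_0\Big(\max_{s\le(1+\rho)t}L_s\ge\beta(t')\Big).$$
The probability is $o(t)$. So $u_t>0$ for almost all small $t$, contradicting $u=0$ before $T$. ∎

## References

Arieli, I., Y. Babichenko, D. Shaiderman and X. Shi (2024). "Persuading while Learning." arXiv:2407.13964.

Bogso, A. M. (2015). "MRL Order, Log-Concavity and an Application to Peacocks." arXiv:1509.05119.

Bolton, P. and C. Harris (1999). "Strategic Experimentation." *Econometrica* 67.

Che, Y.-K. and J. Hörner (2015). "Optimal Design for Social Learning." Cowles Foundation Discussion Paper 2000.

Che, Y.-K. and J. Hörner (2018). "Recommender Systems as Mechanisms for Social Learning." *Quarterly Journal of Economics* 133, 871–925.

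Cohen, A. and E. Solan (2013). "Bandit Problems with Lévy Processes." *Mathematics of Operations Research* 38.

Cohen, L. and Y. Mansour (2018). "Optimal Algorithm for Bayesian Incentive-Compatible Exploration." arXiv:1810.10304.

Karlin, S. and J. McGregor (1959). "Coincidence Probabilities." *Pacific Journal of Mathematics* 9.

Kaspi, H. and A. Mandelbaum (1995). "Lévy Bandits: Multi-Armed Bandits Driven by Lévy Processes." *Annals of Applied Probability* 5.

Koh, A. and R. Li (2026). "Balanced Social Learning." arXiv:2610.25814.

Kremer, I., Y. Mansour and M. Perry (2014). "Implementing the 'Wisdom of the Crowd'." *Journal of Political Economy* 122.

Le Cam, L. and G. L. Yang (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer.

Lyu, C. (2026). "Information Design for Social Learning on a Recommendation Platform." *Journal of Economic Theory*. Earlier version: PHBS Working Paper 20241201.

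Madan, D. and M. Yor (2002). "Making Markov Martingales Meet Marginals: With Explicit Constructions." *Bernoulli* 8.

Mansour, Y., A. Slivkins and V. Syrgkanis (2015). "Bayesian Incentive-Compatible Bandit Exploration." arXiv:1502.04147.

Mordecki, E. (2002). "Optimal Stopping and Perpetual Options for Lévy Processes." *Finance and Stochastics* 6.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
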